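\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\reg}{\mathsf{reg}}

\begin{document}
\title{Collective Memory and Learning Time of Locally Private Memoryless Agents in General Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast $N$ memoryless agents can find the best of $M$ options when adoptions are disclosed only through $\varepsilon$-locally private reports, $\varepsilon\le1$. In each round an agent receives $k$ reports from unidentified senders, through random walks of length $\ell$ or fully mixed walks. It keeps nothing from earlier rounds, not even its own adoption. Let $s=1+\varepsilon\sqrt k$, and let $\rho$ count the eigenvalues of the walk whose modulus is within about $1/\ell$ of $1$. We prove that, for all mechanisms and update rules, the whole population retains only $\widetilde O(\rho s)$ bits beyond $O(\log(NMk))$ rounds. Consequently, reaching per-round regret $\delta$, for $\delta$ below an inverse logarithm, takes $\widetilde\Omega((1+M/(\rho s))/\delta^2)$ rounds. These bounds hold on every network when each report is perturbed independently. When one report is copied to many receivers, they hold for fully mixed walks and $N$ at least a fixed polynomial in $Mk$. We give an algorithm attaining both bounds when the network is known, $M$ and $s$ are at least polylogarithmic, the walks are sufficiently spread out, and $\delta\ge1/N$. The match is up to factors polylogarithmic in $N,M,k$, both in the bounds and in the cut-off defining $\rho$. In particular, mixing can be harmful: on a torus, shortening half of the walks reduces the dependence of the learning time on $M$ from nearly linear to polylogarithmic.
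\end{abstract}

\section{Introduction}\label{sec:intro}
A group of agents can learn the best of several stochastic options even if none of them remembers the past. In the dynamics of Celis, Krafft and Vishnoi \cite{CKV}, each agent samples a popular option and adopts it or not according to its latest quality signal. The popularities serve as the memory of the group.

Tao et al.\ \cite{Tao} brought this process to general networks under \emph{Local Differential Privacy} (LDP). Their agents perturb their adoptions, disseminate the resulting reports by random walks that run until they mix, sample an option, and decide whether to adopt it. They prove regret $6\delta$ when each agent launches at least $M^{\Theta(1/\delta^2)}\ln N$ walks per round. They give no lower bound, and they ask for the optimal trade-off between noise and utility. Since their walks are fully mixed, the topology affects only the cost of dissemination.

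This leaves three questions. \emph{How much can a population remember when its memory passes through a privacy mechanism in every round? What is the best learning time over all mechanisms and rules? Which property of the network determines the answers?}

Suppose that each agent receives $k$ reports per round, about half through walks of length $\ell$ and the rest through mixed walks. Put $s=1+\varepsilon\sqrt k$, and let $\rho$ be the number of eigenvalues of the walk with modulus at least about $1-1/\ell$. Up to polylogarithmic factors, our answers are as follows.
\begin{itemize}
\item \textbf{Memory.} The population can retain $\rho s$ bits, when $s\le M$. For given $\rho$, the number of agents enters only through logarithms (Theorem~\ref{thm:mem}).
\item \textbf{Learning time.} Reaching a small per-round regret $\delta$ takes $(1+M/(\rho s))/\delta^2$ rounds (Theorem~\ref{thm:learn}).
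\item \textbf{Topology.} Fully mixed walks have $\rho=1$, the worst possible value. Short walks can be exponentially better as a function of $M$ (Sec.~\ref{sec:ex}).
\end{itemize}

The impossibility results cover every network when reports are perturbed independently. When an agent copies one report to all its receivers, as in \cite{Tao}, they cover mixed walks with $N$ at least a fixed polynomial in $Mk$. The algorithm works under both kinds of perturbation. It needs knowledge of the network and the size condition~(\ref{eq:cond}). As in \cite{CKV,Tao}, an agent's previous adoption affects the future only through its reports.

The main step is the upper bound on memory. We show that a poll of the population reveals almost no more about the past than a poll of \emph{half the size} taken one round earlier. The excess is $\widetilde O(\rho s)$ bits, whatever the size of the poll. Going back logarithmically many rounds turns a complete census into a poll of $O(\rho)$ agents.

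Sec.~\ref{sec:rel} discusses earlier work, and Sec.~\ref{sec:model} gives the model. The algorithm is in Sec.~\ref{sec:alg}, and the theorems and proofs are in Sec.~\ref{sec:ana}. Sec.~\ref{sec:ex} treats examples, and Sec.~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}
\subsection{Social Learning}
Non-private learning by agents with little memory is analyzed in \cite{CKV,SZL,LA}. The closest work is \cite{Tao}, whose mechanism and popularity estimator we reuse. Liu and Rahimian \cite{LR} and Zhao \cite{Zhao} study privacy for Bayesian agents who act once, in sequence. For two actions, Zhao shows that learning from $n$ locally private reports is attainable exactly when $n\varepsilon^2\to\infty$. Our concern is the speed of repeated learning among many options, and its dependence on the network.

\subsection{Memory Under Noise}
Evans and Schulman \cite{ES} and Makur, Mossel and Polyanskiy \cite{MMP} study when \emph{one} bit survives layers of noisy gates with $k$ inputs. In our notation the threshold is $\varepsilon^2k\asymp1$. We determine how many bits survive well above this threshold, over large alphabets. Our notion of memory is the information capacity that Goldfeld, Bresler and Polyanskiy \cite{GBP} study for the Ising dynamics. Spreading one bit through a noisy population is treated in \cite{FHK,BFKN}, and our voting routine is the majority boosting of \cite{FHK}.

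Srinivas et al.\ \cite{SWXZ} prove that a centralized learner needs $\Omega(M/(\delta^2R))$ bits for regret $\delta$ in $R$ rounds. They nearly match this by testing options in pools. We use pools too, and the standard hard instance with one biased option \cite{Shamir,BGMNW,SWXZ}. Their lower bound does not apply directly, because a population can hold all \emph{recent} signals in full. Lemma~\ref{le:window} deals with this.

Our proofs also use threshold rank \cite{ABS}, barycentric spanners \cite{AK}, ridge approximation from sampled columns \cite{AM}, and the H\"older argument behind level-$d$ inequalities \cite{OD}.

\section{Motivations, Models and Preliminaries}\label{sec:model}
Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences. Table~\ref{tab:not} lists the main symbols.

\begin{table}[h]
\centering
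\caption{Main symbols.}\label{tab:not}
\begin{tabular}{|l|l|}\hline
$N,\ M,\ A$ & Numbers of agents, options and states of an agent\\\hline
$k,\ \varepsilon,\ \ell$ & Reports received per round, privacy budget, length of a local walk\\\hline
$s=1+\varepsilon\sqrt k$ & Signal-to-noise scale of $k$ reports\\\hline
$\Lambda=\lceil\ln(AkN)\rceil+2$ & The logarithm whose powers are hidden in $\widetilde O,\widetilde\Omega$\\\hline
$\rho_-\le\rho_+$ & Threshold ranks, defined in (\ref{eq:rank})\\\hline
\end{tabular}
\end{table}

\subsection{Motivations}
Consider clinics that choose among many treatments and disclose their choices only in perturbed form. In a network-wide sample of $k$ reports, a treatment used by much less than a $1/(\varepsilon\sqrt k)$ fraction of the clinics is lost in the noise. This suggests that only about $s$ treatments can be followed at once. With regional samples, each region could follow a different set.

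This reasoning is not a lower bound. A large population could encode information in small changes of many popularities and amplify it later. We have to rule out all such schemes.

\subsection{System Model}
The agents are the $N\ge2$ vertices of a connected graph. Let $\Psi$ be its Metropolis--Hastings matrix: $\Psi(u,v)=1/\max\{\deg u,\deg v\}$ on edges, with the remaining mass on the diagonal. It is symmetric and stochastic. The length $\ell$ is a positive even integer or $\infty$, and $\Psi^\infty$ denotes the matrix with all entries $1/N$.

There are $M\ge2$ options. In round $r$, option $j$ has a signal $\Phi^r_j\sim\mathsf{Bernoulli}(\eta_j)$, common to all agents. Signals are independent, and $\eta$ is unknown.

Agent $v$ has a state $X^r_v$ in a set $\mathcal A$ of size $A\ge M$. The state includes its adoption, and $A=M+1$ in \cite{Tao}. The initial configuration $X^0$ does not depend on the signals or on $\eta$. A \emph{dynamics} proceeds in round $r$ as follows.
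\begin{itemize}
\item \textbf{Perturbing.} A report of agent $u$ has law $K(\cdot\mid X^{r-1}_u)$ on a finite set. The mechanism $K$ is common to all agents and may depend on $r$. It is $\varepsilon$-LDP with $0<\varepsilon\le1$, meaning that $K(y\mid a)\le e^\varepsilon K(y\mid a')$ for all $y,a,a'$.
\item \textbf{Disseminating.} Each agent $v$ receives $k$ reports, with independently chosen types and senders. The type $\tau$ is \emph{local} or \emph{global}, with probability $1/2$ each. The sender has law $\pi_{v,\tau}$, which is $\Psi^\ell(v,\cdot)$ for local reports and uniform for global ones. The receiver sees the type but not the sender.
\item \textbf{Sampling and adopting.} Agent $v$ draws $X^r_v$ from its $k$ reports, the signals $\Phi^r$ and fresh private randomness. The rule is arbitrary and may depend on $v$ and $r$.
\end{itemize}
Our lower bounds let an agent see all of $\Phi^r$. In our algorithm it reads at most one signal per round.

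Perturbation is \emph{fresh} if every delivered report is randomized independently. It is \emph{shared} if each agent draws one report per round and all its receivers get copies. Shared perturbation with $\ell=\infty$ is the architecture of \cite{Tao}, with two idealizations. Each agent gets exactly $k$ exactly uniform samples, and agents with no adoption report like all others.

\subsection{Social Learning Dynamics}
The popularity $Q^r$ is a probability vector on the options, determined by $X^r$. When $\mathcal A$ is the set of options, it is the empirical distribution of $X^r$. Define
\[
\reg(r)=\max_j\eta_j-\sum_j\eta_j\,\E Q^r_j,\qquad \mathsf{Regret}_N(R)=\frac1R\sum_{r=0}^{R-1}\reg(r).
\]
The second quantity is the regret of \cite{CKV,Tao}. The \emph{learning time} $T(\delta)$ is the least $R\ge1$ for which some dynamics, with the options as its states, has $\reg(R)\le\delta$ for every $\eta$.

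\subsection{Preliminaries}
\subsubsection{Threshold Rank}
Let $\nu(x)$ count the eigenvalues of $\Psi$, with multiplicity, of modulus at least $1-x$. For a small absolute constant $c_0$, put
\begin{equation}\label{eq:rank}
\rho_-=\nu\Big(\frac{c_0}{\ell\Lambda}\Big),\qquad \rho_+=\nu\Big(\frac{7\Lambda}{\ell}\Big).
\end{equation}
For $\ell=\infty$ put $\rho_-=\rho_+=1$. Our algorithm has $A=M$ and assumes, for a large absolute constant $C_0$, that
\begin{equation}\label{eq:cond}
\min\{M,\varepsilon\sqrt k\}\ge C_0\Lambda^3,\qquad
p_{\max}:=\max_{u,v}\Psi^\ell(u,v)\le\min\Big\{\frac1k,\ \frac{c_0\,\varepsilon}{\Lambda\sqrt N}\Big\}.
\end{equation}
For $\ell=\infty$, given the first inequality, the second just says $k\le N$.

\subsubsection{Basic Facts}
\begin{fact}[{\cite[Theorem 1.2]{LOT}}]\label{f:cheeger}
Let a weighted graph have normalized Laplacian eigenvalues $\lambda_1\le\dots\le\lambda_N$, and let $2\le m\le N/2$. There are $m$ disjoint nonempty vertex sets, each with cut weight at most $C\sqrt{\lambda_{2m}\ln m}$ times its total degree.
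\end{fact}

\begin{fact}[Bernstein inequalities \cite{BLM,Tropp}]\label{f:bern}
(a) A sum of $g$ independent centered variables, each of variance at most $\sigma^2$ and modulus at most $B$, has $L^q$ norm at most $C(\sigma\sqrt{qg}+qB)$ for $q\ge2$.

(b) Let $Z_i$ be independent positive semidefinite $d\times d$ matrices with $\|Z_i\|\le B$ and $\|\sum_i\E Z_i\|\le1$. Then $\|\sum_i(Z_i-\E Z_i)\|\le1/2$ with probability at least $1-2de^{-c/B}$.
\end{fact}

\begin{fact}[{Channel simulation \cite[Theorem 1 and Remark 2]{LE}}]\label{f:sim}
A finite channel of capacity at most $\mathcal C$ can be realized as follows. A random variable $U$ is drawn independently of the input. The input and $U$ determine a positive integer $\Pi$, and $(\Pi,U)$ determines the output. For every input, $\E\ln\Pi\le\mathcal C+2$.
\end{fact}

Write $(x)_d=x(x-1)\cdots(x-d+1)$. The next fact is the classical Poisson variance expansion.
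\begin{fact}\label{f:poi}
Let $n_u\sim\mathsf{Poisson}(n\omega_u)$ be independent, and let $f$ be a polynomial in $\omega$. Obtain $f^*$ by replacing each monomial $\prod_u\omega_u^{d_u}$ with $\prod_u(n_u)_{d_u}/n^{d_u}$. Then $\E f^*=f$ and
\[
\Var f^*=\sum_{d\ge1}\frac{\|\nabla^df\|_\omega^2}{d!\,n^d},\qquad
\|\nabla^df\|_\omega^2=\sum_{u_1,\dots,u_d}\omega_{u_1}\cdots\omega_{u_d}\,(\partial_{u_1}\cdots\partial_{u_d}f)^2 .
\]
\end{fact}
\begin{proof}
The substitution sends $e^{\langle t,\omega\rangle}$ to $\prod_u(1+t_u/n)^{n_u}$, whose mean is $e^{\langle t,\omega\rangle}$. Two such products have covariance $e^{\langle t+t',\omega\rangle}(e^{\sum_u\omega_ut_ut'_u/n}-1)$. Compare coefficients in $t,t'$.
\end{proof}

For nonnegative vectors let $\mathsf H^2(f,z)=\sum_a(\sqrt{f_a}-\sqrt{z_a})^2$. Then $\mathsf H$ is a metric and $\mathsf H^2(f,z)\le\|f-z\|_1$.
\begin{fact}\label{f:hel}
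Let $z\ge0$ be a vector on $\mathcal A$, and let $1\le n\le e^{2\Lambda}$. From $z$ one can compute probability vectors $\bar z,\hat z$ such that every probability vector $f$ satisfies
\[
\mathsf H(f,\bar z)\le2\mathsf H(f,z),\qquad \KL(f\|\hat z)\le C\Lambda\big(\mathsf H^2(f,z)+1/n\big).
\]
\end{fact}
\begin{proof}
Let $\bar z$ be $z$ normalized, or uniform if $z=0$. Then $\sqrt{\bar z}$ is a unit vector nearest to $\sqrt z$, which gives the first bound. Obtain $\hat z$ by mixing in the uniform law with weight $1/(2n)$. Now use $\KL(f\|\hat z)\le(2+\ln\max_af_a/\hat z_a)\mathsf H^2(f,\hat z)$ \cite{BM}.
\end{proof}

\section{Algorithm}\label{sec:alg}
Assume (\ref{eq:cond}). The algorithm uses the popularities within each of several communities as a register. Each community tests its own share of the options, and the communities then compare their results by voting.

\subsection{Setup}
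Fix at least $\rho_-/4$ disjoint nonempty \emph{communities} $S$ such that $\Psi^\ell(v,S)\ge1/4$ for all $v\in S$. Lemma~\ref{le:comm} shows that they exist. Let $b=\lfloor c_1\min\{M,\varepsilon\sqrt{k/\Lambda}\}\rfloor$ for a small constant $c_1$.

Each community has a \emph{local register} of $b$ cells, and the whole population has a \emph{global register} of $b$ cells. Each cell is represented by an option. For this purpose we reserve disjoint sets of options:
\begin{itemize}
\item three options called \emph{yes}, \emph{no} and \emph{blank};
\item one option for each global cell;
\item for each $i\le b$, a range of $160$ options, from which each community takes one for its $i$-th cell.
\end{itemize}
The choices within the ranges are fixed in Lemma~\ref{le:reg}. Each stored bit is repeated in $C_1\Lambda$ cells, for a large integer constant $C_1$.

\subsection{Stages 1 and 2: Perturbing and Disseminating}
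As in \cite{Tao,RAPPOR}, an agent writes its adoption as a unit vector in $\{0,1\}^M$ and flips each bit with probability $1/(e^{\varepsilon/2}+1)$. Agent $v$ estimates
\[
x_{v,\tau}(j)=\sum_u\pi_{v,\tau}(u)\,\mathbf 1[X_u^{r-1}=j]
\]
by averaging bit $j$ over its reports of type $\tau$, subtracting $1/(e^{\varepsilon/2}+1)$ and dividing by $\tanh(\varepsilon/4)$.

\subsection{Stage 3: Sampling}
An agent reads its community's register from the local estimates, and the global register from the global ones. A cell is read as $1$ if the estimate for its option is at least $1/(24b)$. Stored bits are decoded by majority. The agent computes the next contents of both registers by the program below. In round $1$ the previous contents are taken to be zero.

It then picks one of three tasks uniformly: write locally, write globally, or vote. A writer picks a uniform cell of that register. If the program requires this cell to hold the current signal $\Phi^r_j$, the agent samples option $j$.

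\subsection{Stage 4: Adopting}
A writer adopts the option of its cell if the cell should hold $1$, and adopts \emph{blank} otherwise. A voter adopts \emph{yes} or \emph{no} as described below. An agent whose task does not apply to it adopts \emph{blank}.

\subsection{The Program}
\textbf{Testing.} All $M$ options are divided evenly among the communities. A community tests its share in pools of at most
\[
\sigma=\lfloor c_2\min\{M,\varepsilon\sqrt k\}/\Lambda^{5/2}\rfloor
\]
options, where $c_2$ is a small constant. It counts the good signals of each option in a pool over $\lceil C\Lambda/\delta^2\rceil$ rounds. It keeps the largest \emph{key} seen so far, where a key is the pair (count, option index) written as a binary string of fixed length.

\textbf{Comparing.} The overall largest key is written into the global register one bit at a time. A community \emph{fires} if its key begins with the current prefix followed by $1$. The next bit is $1$ exactly when some community fires. This is decided by a vote.

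Let $\beta N$ be the size of the smallest community. In the first round of the vote, voters in firing communities say \emph{yes}. All other voters say \emph{yes} with probability $1/2-\beta/4$.

In each of the next $C\Lambda$ rounds, a voter converts each report into a sign. A global report whose \emph{yes} and \emph{no} bits differ gives the sign of their difference. Any other report gives a fair coin. The voter follows the majority of these signs, dropping one if $k$ is even. At the end, all agents read the outcome by comparing their global estimates for \emph{yes} and \emph{no}.

Once the key is complete, all agents adopt the option it names.

\section{Analysis}\label{sec:ana}
We state the results in Sec.~\ref{ssec:main}. Sec.~\ref{ssec:mem} bounds the memory, Sec.~\ref{ssec:low} derives the regret lower bound, and Sec.~\ref{ssec:conv} analyzes the algorithm.

\subsection{Main Results}\label{ssec:main}
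Both impossibility results assume that
\begin{equation}\label{eq:modes}
\text{perturbation is fresh,}\quad\text{or}\quad\text{it is shared, }\ \ell=\infty\ \text{ and }\ N\ge(Ak)^{20}.
\end{equation}

\begin{theorem}[Collective memory]\label{thm:mem}
Let $L=\lceil\log_2(2N\Lambda)\rceil$.
\begin{enumerate}[(a)]
\item Assume (\ref{eq:modes}). For every dynamics, every fixed sequence of signals, every $r'\ge r+L$ and every law of $X^r$,
\[
I(X^r;X^{r'})\le C\rho_+\,s\,\Lambda^5 .
\]
\item Assume (\ref{eq:cond}), with either kind of perturbation. The local registers can hold any string of $c\rho_-\min\{M,\varepsilon\sqrt k\}/\Lambda^{3/2}$ bits for $N$ rounds, with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Learning]\label{thm:learn}\leavevmode
\begin{enumerate}[(a)]
\item Assume (\ref{eq:modes}). For every dynamics and $R\ge1$, both $\sup_\eta\reg(R)$ and $\sup_\eta\mathsf{Regret}_N(R)$ are at least
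\[
c\max\bigg\{\frac1{\sqrt R},\ \frac1\Lambda\min\Big\{1,\sqrt{\frac{M}{R\,\rho_+\,s\,\Lambda^5}}\Big\}\bigg\}.
\]
\item Assume (\ref{eq:cond}), with either kind of perturbation, and let $1/N\le\delta\le1$. The algorithm ends within $C\Lambda^4(1+M/(\rho_-s))/\delta^2$ rounds. With probability at least $1-\delta/2$, all agents then adopt the same option, whose mean is within $\delta/2$ of the best.
\end{enumerate}
Hence, if (\ref{eq:cond}) and (\ref{eq:modes}) hold and $1/N\le\delta\le c/\Lambda$, then
\begin{equation}\label{eq:T}
\frac{c}{\Lambda^7\delta^2}\Big(1+\frac{M}{\rho_+\varepsilon\sqrt k}\Big)\ \le\ T(\delta)\ \le\ \frac{C\Lambda^4}{\delta^2}\Big(1+\frac{M}{\rho_-\varepsilon\sqrt k}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Within its range of validity, (\ref{eq:T}) answers the trade-off question of \cite{Tao}, with learning time as the measure of utility. For mixed walks, a deadline $R$ with $1\ll R\delta^2\ll M$ can be met exactly when $\varepsilon\sqrt k\gtrsim M/(R\delta^2)$, up to powers of $\Lambda$. No mechanism improves on the bit-flipping one by more than such factors.
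\end{remark}

\subsection{Detailed Proof: The Memory Bound}\label{ssec:mem}
We first describe all sender laws with few coordinates. Put $\gamma=e^{-5\Lambda}$.

\begin{lemma}\label{le:coord}
There are an integer $1\le\rho\le\rho_+$, weights $\omega_u\ge1/N$ with $\sum_u\omega_u\le3\rho$, and vectors $\psi_u,w_{v,\tau}\in\mathbb R^\rho$ such that
\[
\sum_u\omega_u\psi_u\psi_u^\top=I,\qquad |w_{v,\tau}|^2\le2,\qquad \sum_u\big|\pi_{v,\tau}(u)-\omega_u\langle w_{v,\tau},\psi_u\rangle\big|\le\gamma/2 .
\]
For $\ell=\infty$ we take $\rho=1$, $\omega_u=1/N$ and $\psi_u=w_{v,\tau}=1$.
\end{lemma}
\begin{proof}
Let $\ell<\infty$. Project each $\pi_{v,\tau}$ onto the span of the eigenvectors counted by $\rho_+$, and call the result $\bar\pi_{v,\tau}$. The $\ell_1$ error is at most $\sqrt Ne^{-7\Lambda}\le\gamma/2$, so $\|\bar\pi_{v,\tau}\|_1\le2$.

Let $\rho$ be the dimension of the span of these projections. Choose $\rho$ of them, $\bar\pi_1,\dots,\bar\pi_\rho$, spanning the largest volume. By Cramer's rule, every $\bar\pi_{v,\tau}$ is a combination of these with coefficients in $[-1,1]$. Set $\omega_u=1/N+\sum_i|\bar\pi_i(u)|$. Then $\sum_u\omega_u\le3\rho$ and $|\bar\pi_{v,\tau}|\le\omega$ pointwise, so $\sum_u\bar\pi_{v,\tau}(u)^2/\omega_u\le2$.

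Take a basis $g_1,\dots,g_\rho$ of the span that is orthonormal for $\sum_ug(u)g'(u)/\omega_u$. Let $\psi_u=(g_i(u)/\omega_u)_i$, and let $w_{v,\tau}$ be the coordinate vector of $\bar\pi_{v,\tau}$.
\end{proof}

A \emph{poll of intensity $n$} of a configuration $X$ draws independent counts $n_u\sim\mathsf{Poisson}(n\omega_u)$. It reveals all the counts, and it reveals $X_u$ whenever $n_u\ge1$.

Fix a round and its signals, and let $X$ be the configuration before the round. Discard reports of probability zero. Let $K_0=K(\cdot\mid a_0)$ for a fixed state $a_0$, and put $\kappa_a=K(\cdot\mid a)/K_0-1$. Then $\kappa_a$ has mean zero under $K_0$, and $|\kappa_a|\le e^\varepsilon-1\le2\varepsilon$.

Define $F_{u,a}(y)=\kappa_a(y)\psi_u$. Let $\mathcal H$ be the span of all these functions in $L^2(K_0;\mathbb R^\rho)$. Its dimension is at most $\rho A\le e^\Lambda$. By Lemma~\ref{le:coord}, all report laws are nearly determined by
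\[
\theta=\sum_u\omega_uF_{u,X_u}\in\mathcal H .
\]
A poll estimates $\theta$ with noise. The next lemma shows that a short piece of \emph{advice} about $X$ removes the directions in which this noise is large.

\begin{lemma}\label{le:advice}
To each $X$ one can assign an advice value from a fixed set of size at most $\exp(C\rho s\Lambda^2)$. The advice determines elements $h_0$ and $(h_{u,a})_{u,a}$ of $\mathcal H$. Writing $h_u=h_{u,X_u}$, the following hold for all reports $y$, all $w$ with $|w|^2\le2$, and all $t$ with $\sum_u\omega_ut_u^2\le1$:
\begin{enumerate}[(i)]
\item $|\langle w,\theta(y)-h_0(y)-\sum_u\omega_uh_u(y)\rangle|\le\gamma$;
\item $\|\sum_u\omega_ut_uh_u\|_{\mathcal H}^2\le2\varepsilon^2/s$;
\item $\sum_u\omega_u\langle w,h_u(y)\rangle^2\le81\varepsilon^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma=\sum_u\omega_uF_{u,X_u}\otimes F_{u,X_u}$, $\lambda=\varepsilon^2/s$ and $m=\lceil C\rho s\Lambda\rceil$. Draw $u_1,\dots,u_m$ independently with probabilities $\omega_u|\psi_u|^2/\rho$. Put
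\[
\tilde\psi_i=\sqrt{\rho/m}\;\psi_{u_i}/|\psi_{u_i}|,\qquad \tilde F_i=\kappa_{X_{u_i}}\tilde\psi_i,\qquad \tilde\Gamma=\sum_i\tilde F_i\otimes\tilde F_i .
\]
Then $\E\tilde\Gamma=\Gamma$ and $\E\sum_i\tilde\psi_i\tilde\psi_i^\top=I$. Moreover $\|(\Gamma+\lambda)^{-1/2}\tilde F_i\|^2\le4\rho s/m$ and $|\tilde\psi_i|^2=\rho/m$. Applying Fact~\ref{f:bern}(b) to both families, we can fix a sample with
\begin{equation}\label{eq:sparse}
\Gamma\preceq2(\tilde\Gamma+\lambda),\qquad \sum_i\tilde\psi_i\tilde\psi_i^\top\preceq2I .
\end{equation}

Let $D=\lambda(\tilde\Gamma+\lambda)^{-1}$ and $h_{u,a}=DF_{u,a}$. Then
\[
\theta-\sum_u\omega_uh_u=(I-D)\theta=\sum_i\theta_i\tilde F_i,\qquad \theta_i=\langle\tilde F_i,(\tilde\Gamma+\lambda)^{-1}\theta\rangle .
\]
Since $\|\tilde F_i\|\le2\varepsilon$ and $\|\theta\|\le2\sqrt3\,\varepsilon\rho$, we have $|\theta_i|\le7\rho s$. Round each $\theta_i$ to a multiple of $\gamma/(3m)$, and let $h_0$ be the resulting sum. This gives (i), because $|\langle w,\tilde F_i(y)\rangle|\le3$. The advice lists the pairs $(u_i,X_{u_i})$ and the rounded coefficients. It takes at most $e^{Cm\Lambda}$ values, and it determines $D$ and $h_0$.

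By (\ref{eq:sparse}), $D\Gamma D\preceq2\lambda^2(\tilde\Gamma+\lambda)^{-1}\preceq2\lambda I$. This is (ii).

For (iii), let $z\in\mathcal H$ represent the functional $h\mapsto\langle w,h(y)\rangle$. The left side of (iii) equals $\|\Gamma^{1/2}Dz\|^2$. From $|\kappa_a|\le2\varepsilon$, Lemma~\ref{le:coord} and (\ref{eq:sparse}), we get $\langle z,\Gamma z\rangle\le8\varepsilon^2$ and $\langle z,\tilde\Gamma z\rangle\le16\varepsilon^2$. Also
\[
\|\Gamma^{1/2}(I-D)z\|^2\le2\langle z,\tilde\Gamma^2(\tilde\Gamma+\lambda)^{-1}z\rangle\le2\langle z,\tilde\Gamma z\rangle\le32\varepsilon^2 .
\]
Hence $\|\Gamma^{1/2}Dz\|\le(\sqrt8+\sqrt{32})\varepsilon\le9\varepsilon$.
\end{proof}

We next predict an agent's new state from the advice and a poll. The poll may be much smaller than $k$, so we cannot simply feed it to the agent's rule. We use an unbiased polynomial estimator.

\begin{lemma}\label{le:est}
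Let $1\le n\le e^{2\Lambda}$, and let $f$ be the law of the next state of an agent $v$ under fresh perturbation. From the advice and a poll of intensity $n$ one can compute a probability vector $\hat f$ such that, for every $X$,
\[
\E\,\mathsf H^2(f,\hat f)\le C\Lambda^3s/n .
\]
\end{lemma}
\begin{proof}
We may assume $n\ge C'\Lambda^3s$ for a large constant $C'$, since $\mathsf H^2\le2$ for probability vectors.

\emph{Step 1: the estimator.} Let $p_0(\tau,y)=K_0(y)/2$. The reports of $v$ are i.i.d.\ with law
\[
p(\tau,y)=p_0(\tau,y)\Big(1+\sum_u\pi_{v,\tau}(u)\kappa_{X_u}(y)\Big)\ge p_0(\tau,y)/e .
\]
Put $\bar h_u(\tau,y)=\langle w_{v,\tau},h_u(y)\rangle$, and define $\bar h_0$ likewise. Let $p'=p_0(1+\bar h_0+\sum_u\omega_u\bar h_u)$. Lemmas~\ref{le:coord} and~\ref{le:advice}(i) give $|p-p'|\le2\gamma p_0$. Elements of $\mathcal H$ have mean zero, so $p'$ is a probability vector, and $p'\ge p_0/3$.

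Let $\varphi_a(Y_1,\dots,Y_k)$ be the probability that the rule outputs $a$ on the given reports. We may take it symmetric in the reports. Let $f'_a=\E\varphi_a(Y)$ for i.i.d.\ $Y_i\sim p'$. Then $\mathsf H^2(f,f')\le2k\gamma\le1/n$. States with $f'_a=0$ have $\varphi_a\equiv0$, and we ignore them.

With the functions $\bar h_u$ held fixed, $f'_a$ is a polynomial in $\omega$ of degree at most $k$. Let $f^*_a$ be its estimator from Fact~\ref{f:poi}. The coefficient of a monomial involves only $\bar h_0$ and the $\bar h_u$ of the agents in that monomial. The corresponding term of $f^*_a$ vanishes unless all these agents are polled. So $f^*_a$ is computable from the advice and the poll.

\emph{Step 2: the derivatives.} For $t\in L^2(\omega)$ define $Vt=(p_0/p')\sum_u\omega_ut_u\bar h_u$. This function has mean zero under $p'$. If $t$ is a unit vector, Lemma~\ref{le:advice}(ii) and (iii) give
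\begin{equation}\label{eq:V}
\|Vt\|_{L^2(p')}^2\le12\varepsilon^2/s,\qquad \|Vt\|_\infty\le27\varepsilon .
\end{equation}
Fix $1\le d\le k$, and let $g=\lfloor k/d\rfloor\ge k/(2d)$. Define $V_gt=\sum_{i=1}^g(Vt)(Y_i)$. For $t\in L^2(\omega^{\otimes d})$, differentiation and symmetry give
\[
\langle\nabla^df'_a,t\rangle_\omega=(k)_d\,\E\big[\varphi_a(Y)\,(V^{\otimes d}t)(Y_1,\dots,Y_d)\big]=\frac{(k)_d}{g^d}\,\E\big[\varphi_a(Y)\,V_g^{\otimes d}t\big].
\]
In the last expression, the $d$ factors act on disjoint groups of $g$ reports.

For $q\ge2$, Minkowski's integral inequality gives $\|V_g^{\otimes d}\|_{2\to q}\le\|V_g\|_{2\to q}^d$. Since $0\le\varphi_a\le1$, H\"older's inequality yields
\[
\|\nabla^df'_a\|_\omega\le(f'_a)^{1-1/q}\Big(\frac kg\|V_g\|_{2\to q}\Big)^d .
\]
Recall that $k\varepsilon^2\le s^2$. For $d\le\Lambda$ take $q=\Lambda$. By (\ref{eq:V}) and Fact~\ref{f:bern}(a), the quantity in large parentheses is at most $Cd\Lambda\sqrt s$. For $d>\Lambda$ take $q=2$. It is then at most $\sqrt{24ds}$.

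\emph{Step 3: the variance.} Fact~\ref{f:poi} and $d!\ge(d/e)^d$ give
\[
\frac{\Var f^*_a}{f'_a}\le(f'_a)^{1-2/\Lambda}\sum_{1\le d\le\Lambda}\Big(\frac{C\Lambda^3s}{n}\Big)^d+\sum_{d>\Lambda}\Big(\frac{Cs}{n}\Big)^d .
\]
We have $\sum_a(f'_a)^{1-2/\Lambda}\le A^{2/\Lambda}\le e^2$. For large $C'$ the last sum is at most $Ce^{-\Lambda}s/n$, and $A\le e^\Lambda$. Therefore $\sum_a\Var f^*_a/f'_a\le C\Lambda^3s/n$.

The positive part of $f^*$ satisfies $\mathsf H^2(f',f^*_+)\le\sum_a(f^*_a-f'_a)^2/f'_a$. Normalize it by Fact~\ref{f:hel} to obtain $\hat f$.
\end{proof}

Under shared perturbation, the new states are independent only conditionally on the $N$ reports. We cancel the common noise by comparing with a simulated set of reports.

\begin{lemma}\label{le:shared}
Let perturbation be shared, $\ell=\infty$, $N\ge(Ak)^{20}$ and $1\le n\le4N\Lambda$. Let $Y=(Y_u)_u$ be the reports, and take an independent poll of $X$ of intensity $n$. One can jointly construct a random multiset of reports with two properties.
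\begin{enumerate}[(i)]
\item Its conditional law, given $X$ and the poll, depends only on the poll.
\item For any agent, let $G=G(Y)$ be the law of its next state given $Y$. From the advice, the poll and the multiset one can compute $z\ge0$ with $\E\,\mathsf H^2(G,z)\le C\Lambda^3s/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $X$. Types are now independent coins, which we absorb into the rule. Thus $G_a=N^{-k}\sum_{\mathbf u}\varphi_a(Y_{\mathbf u})$, summed over all $k$-tuples of agents. Put $f=\E G$. Whether $f_a=0$ does not depend on $X$, and we ignore such $a$.

Disjoint tuples give independent terms, and a tuple meets at most a fraction $k^2/N$ of all tuples. Bounding each remaining covariance by the mean of the two second moments gives
\begin{equation}\label{eq:varG}
\Var G_a\le k^2f_a/N .
\end{equation}

\emph{Step 1: estimating $f$.} Given the pattern of repetitions in $\mathbf u$, its distinct entries are sampled without replacement. Define $f^\circ$ by sampling these entries with replacement instead, with independent reports. Then $f^\circ$ is the output law of a rule applied to $k$ fresh reports, so Lemma~\ref{le:est} applies to it.

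To couple the two samples, replace the $i$-th distinct entry by a uniformly chosen earlier one, independently with probability $(i-1)/N$. By LDP, each replacement changes the expectation of $\varphi_a$ by a factor in $[1/e,e]$. So $|f^\circ_a/f_a-1|\le Ck^2/N$, and $\mathsf H^2(f,f^\circ)\le C/N\le C\Lambda/n$. We obtain a probability vector $\hat f$ with $\E\,\mathsf H^2(f,\hat f)\le C\Lambda^3s/n$.

If $n\le N/(Ak^2)$, then (\ref{eq:varG}) gives $\E\,\mathsf H^2(G,f)\le1/n$. In this case take the empty multiset and $z=\hat f$. From now on $n>N/(Ak^2)\ge(Ak)^{18}$.

\emph{Step 2: simulated reports.} Let $x$ be the empirical distribution of $X$, and put $\hat x_a=\frac1n\sum_{u:X_u=a}n_u$. Among empirical distributions of $N$ states, let $\tilde x$ be closest to $\hat x$ in $\ell_1$, with a fixed rule for ties. Choose a configuration $\tilde X$ with distribution $\tilde x$ that differs from $X$ on a set $J$ of $N\|x-\tilde x\|_1/2$ agents.

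Let $\tilde Y_u=Y_u$ outside $J$, and draw $\tilde Y_u\sim K(\cdot\mid\tilde X_u)$ independently on $J$. The multiset of the $\tilde Y_u$ satisfies (i). It determines $\tilde G=G(\tilde Y)$. The conditional mean $\tilde f$ of $\tilde G$, given the poll, depends only on $\tilde x$. Set
\[
z_a=\tilde G_a\,\hat f_a/\tilde f_a .
\]

Let $\alpha=(4Ak^3)^{-2}$, and call the poll good if $\|\hat x-x\|_1\le\alpha$. By the Poisson Chernoff bound, it is bad with probability at most
\[
2Ae^{-cn\alpha^2/A^2}\le2ne^{-cn^{1/3}}\le C/n .
\]
For any poll, the conditional mean of $\mathsf H^2(G,z)$ is at most $2$, because $\sum_az_a$ has conditional mean $1$. So it remains to treat good polls. Fix one, and note that $|J|\le\alpha N$.

\emph{Step 3: cancellation.} Let $m_u=N^{-k}\sum_{\mathbf u\ni u}\E\varphi_a(Y_{\mathbf u})$. Transposing two agents and using LDP shows that $m_u\le e^2m_{u'}$. Since $\sum_um_u\le kf_a$, the tuples meeting $J$ contribute at most $e^2k\alpha f_a$ to $f_a$. The same holds for $\tilde f_a$. Hence $|f_a/\tilde f_a-1|\le Ck\alpha$ and $\tilde f_a\le2f_a$.

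Only tuples meeting $J$ contribute to $G_a-\tilde G_a$. The argument for (\ref{eq:varG}) therefore gives $\Var(G_a-\tilde G_a)\le Ck^3\alpha f_a/N$. Together with (\ref{eq:varG}) for $\tilde G$, this shows that the centered variable $E_a=G_a-\tilde G_af_a/\tilde f_a$ has $\E E_a^2\le Ck^3\alpha f_a/N$. Now
\[
\big(\sqrt{G_a}-\sqrt{G_a-E_a}\big)^2\le2E_a^2/f_a+|E_a|\,\mathbf 1[G_a<f_a/2].
\]
By (\ref{eq:varG}), the last event has probability at most $4k^2/(Nf_a)$. By Cauchy--Schwarz, the right side has mean at most $Ck^3\sqrt\alpha/N$. Summing over $a$ gives $\E\,\mathsf H^2(G,G-E)\le C/N\le C\Lambda/n$.

Finally, $\mathsf H^2(G-E,z)=\sum_a(\tilde G_a/\tilde f_a)(f_a^{1/2}-\hat f_a^{1/2})^2$ has conditional mean $\mathsf H^2(f,\hat f)$. The triangle inequality gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem}(a)]
For $0\le i\le L$, let $\mathcal P_i$ be an independent poll of $X^{r+i}$ of intensity $2^i$. Note that $2^L\le4N\Lambda\le e^{2\Lambda}$. We claim that
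\begin{equation}\label{eq:halve}
I(X^r;\mathcal P_{i+1})\le I(X^r;\mathcal P_i)+C\rho s\Lambda^4\qquad(0\le i<L).
\end{equation}

Put $n=2^i$. In the fresh case let $W=X^{r+i}$ and $Z=\mathcal P_i$. In the shared case, add the reports $Y$ to $W$, and add the multiset of Lemma~\ref{le:shared} to $Z$. In both cases $I(X^r;Z)=I(X^r;\mathcal P_i)$. Given $W$, the next states are mutually independent and independent of $(X^r,Z)$. Thus
\[
I(X^r;\mathcal P_{i+1})\le I(X^r;\mathcal P_i)+I(W;\mathcal P_{i+1}\mid Z).
\]

By Lemma~\ref{le:est} or~\ref{le:shared} and Fact~\ref{f:hel}, the advice and $Z$ give an estimate of each agent's conditional law with expected KL error at most $C\Lambda^4s/n$. Polling independent states drawn from these estimates defines a candidate law for $\mathcal P_{i+1}$. Average this candidate uniformly over all advice values. The average depends only on $Z$.

The conditional mutual information is at most the expected divergence from any law that depends only on $Z$. Agent $v$ is polled with probability at most $2n\omega_v$. Hence
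\[
I(W;\mathcal P_{i+1}\mid Z)\le C\rho s\Lambda^2+\sum_v2n\omega_v\cdot\frac{C\Lambda^4s}{n}\le C\rho s\Lambda^4 ,
\]
where the first term bounds the logarithm of the number of advice values. This proves (\ref{eq:halve}).

The poll $\mathcal P_0$ reveals at most $3\rho$ states in expectation, so $I(X^r;\mathcal P_0)\le3\rho\Lambda$. The poll $\mathcal P_L$ misses each agent with probability at most $e^{-2\Lambda}$, so $H(X^{r+L}\mid\mathcal P_L)\le Ne^{-2\Lambda}\Lambda\le1$. Since $L\le C\Lambda$, summing (\ref{eq:halve}) proves the theorem for $r'=r+L$. Data processing gives it for larger $r'$.
\end{proof}

\subsection{Detailed Proof: The Regret Lower Bound}\label{ssec:low}
Let $\mathbb P_0$ make all signals fair. Under $\mathbb P_j$, option $j$ has mean $1/2+\Delta$ and the others are fair.

\begin{lemma}\label{le:window}
Suppose that, for all fixed signals, the channel $X^r\to X^{r'}$ has capacity at most $\mathcal C$ whenever $r'\ge r+L$, where $\mathcal C\ge1$. If $\Delta\le(c/L)\min\{1,\sqrt{M/(R\mathcal C)}\}$, then
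\begin{equation}\label{eq:avg}
\frac1M\sum_j\E_jQ^r_j\le\frac34\qquad\text{for all }r\le R .
\end{equation}
\end{lemma}
\begin{proof}
Put $\xi=8\Delta L$, which is at most $1/4$ for small $c$. On at most $2L$ rounds, the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is $1+\zeta$, where $|\zeta|\le\xi$ and $\zeta$ depends only on the signals of option $j$. Since $\frac1M\sum_j\E_0Q^r_j\le1/2$, this settles the case $r<L$.

Otherwise, divide the $r$ rounds into $B\le R$ blocks with lengths between $L$ and $2L$. Write $\Phi_{[i]}$ for the signals in block $i$, and $X_{[i]}$ for the configuration at its end. Put $X_{[0]}=X^0$.

\emph{Step 1: short descriptions.} Apply Fact~\ref{f:sim} to block $i$ for each value of $\Phi_{[i]}$, and let $U_i$ collect the independent random variables used. Then $(X_{[i-1]},\Phi_{[i]},U_i)$ determines an integer $\Pi_i$, and $(\Pi_i,\Phi_{[i]},U_i)$ determines $X_{[i]}$.

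Any positive integer variable satisfies $H(\Pi)\le2\E\ln\Pi+1$. So, given any value of $X_{[i-1]}$, the pair $(\Pi_i,\Pi_{i+1})$ has entropy at most $C\mathcal C$. Under $\mathbb P_0$, define
\[
\iota_{i,j}(x)=I\big(\Phi_{[i],j};\,\Pi_i,\Pi_{i+1}\ \big|\ U_i,U_{i+1},\Phi_{[i+1]},X_{[i-1]}=x\big),
\]
where $\Phi_{[i],j}$ denotes the signals of option $j$ in block $i$. Variables with index $B+1$ are constants. Independence across options gives $\sum_j\iota_{i,j}(x)\le C\mathcal C$ for every $x$.

\emph{Step 2: stopping.} Fix $j$, and let $\vartheta=C'B\mathcal C/M$ with $C'$ large. Before block $i$, raise a flag with probability $\min\{1,\iota_{i,j}(X_{[i-1]})/\vartheta\}$. Let $O_j=1$ if some flag is raised, and $O_j=Q^r_j$ otherwise. By Step 1,
\begin{equation}\label{eq:O}
\frac1M\sum_j\E_0O_j\le\frac1M+\frac{CB\mathcal C}{M\vartheta}\le\frac58 .
\end{equation}

\emph{Step 3: changing alternate blocks.} We pass from $\mathbb P_0$ to $\mathbb P_j$ in two moves, first biasing the odd blocks and then the even ones. Let $P$ and $P'$ be the laws before and after one move. We reveal a record that determines $O_j$, and we bound its divergence by the chain rule. The record stops at the first flag.

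Start by revealing $X^0$. If block $1$ is not changed in this move, reveal its flag and all its variables. These steps cost nothing. For each changed block $i$, in order, the record already determines $X_{[i-1]}$ and is independent of $\Phi_{[i]}$. We reveal three things.
\begin{enumerate}
\item The flag of block $i$, and then $U_i,U_{i+1},\Phi_{[i+1]}$. They have the same conditional law under $P$ and $P'$.

\item The pair $(\Pi_i,\Pi_{i+1})$. Its likelihood ratio is $1+\bar\zeta$, where $\bar\zeta$ is the conditional mean of $\zeta$ under $P$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the cost is at most $\E\bar\zeta^2$. By Pinsker's inequality, this is at most $2\xi^2$ times the information that the pair carries about $\Phi_{[i],j}$. The law of $\Phi_{[i+1]}$ has density at most $3/2$ relative to the fair law. So the average cost is at most $3\xi^2\iota_{i,j}(X_{[i-1]})$.

\item The flag of block $i+1$. Let $a$ and $a'$ be its conditional probabilities under $P$ and $P'$. Bayes' rule gives $|a-a'|\le4\xi a(1-a)$, $a'\ge a/3$ and $1-a'\ge(1-a)/3$. The cost is at most $(a-a')^2/(a'(1-a'))\le144\xi^2a$.
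\end{enumerate}
After these steps the record contains $\Pi_{i+1},\Phi_{[i+1]},U_{i+1}$, so it determines $X_{[i+1]}$. If the last block is changed, we finish by revealing $\Phi_{[B]}$, at cost at most $\xi^2$.

Given that the record reaches block $i$, the product of $\iota_{i,j}$ and the probability of no flag is at most $\vartheta$ times the probability of a flag. The record contains at most one flag. So the costs of the second kind sum to at most $3\xi^2\vartheta$, and those of the third kind to at most $144\xi^2$.

Each move therefore has divergence at most $C\xi^2(\vartheta+1)$. By Pinsker's inequality and the assumption on $\Delta$,
\[
|\E_jO_j-\E_0O_j|\le C\xi\sqrt{\vartheta+1}\le1/8 .
\]
Since $Q^r_j\le O_j$, this and (\ref{eq:O}) prove (\ref{eq:avg}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(a)]
Under $\mathbb P_j$ we have $\reg(r)=\Delta(1-\E_jQ^r_j)$. So (\ref{eq:avg}) makes the averages over $j$ of $\reg(R)$ and of $\mathsf{Regret}_N(R)$ at least $\Delta/4$. By Theorem~\ref{thm:mem}(a), Lemma~\ref{le:window} applies with $\mathcal C=C\rho_+s\Lambda^5$. This gives the second term of the maximum.

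For the first term take $\Delta=1/(8\sqrt R)$. The laws of all signals in $R$ rounds under $\mathbb P_0$ and $\mathbb P_j$ have divergence at most $4R\Delta^2$. Their total variation distance is at most $1/4$, so (\ref{eq:avg}) holds again.
\end{proof}

\subsection{Detailed Proof: Convergence of the Algorithm}\label{ssec:conv}
Assume (\ref{eq:cond}). Since $p_{\max}\ge1/N$, it implies $k\le N$ and $\varepsilon\sqrt N\ge\Lambda/c_0$. The constants $c_0$ and $C_0$ are chosen after all the others. Below, ``with high probability'' means with failure probability at most $e^{-20\Lambda}$.

\begin{lemma}\label{le:comm}
There are at least $\rho_-/4$ disjoint nonempty sets $S$ with $\Psi^\ell(v,S)\ge1/4$ for all $v\in S$. Each has size at least $1/(4p_{\max})$.
\end{lemma}
\begin{proof}
If $\rho_-\le4$, take the whole population. Otherwise, since $\ell$ is even, $\Psi^\ell$ has $\rho_-$ eigenvalues of at least $1-c_0/\Lambda$. View $\Psi^\ell$ as a weighted graph and delete its loops. The degrees remain in $[1/2,1]$, so the normalized Laplacian eigenvalues at most double. For small $c_0$, Fact~\ref{f:cheeger} gives $\lfloor\rho_-/2\rfloor$ disjoint nonempty sets with $\sum_{u,v\in S}\Psi^\ell(u,v)\ge0.9|S|$.

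From each set, repeatedly delete a vertex $v$ with $\Psi^\ell(v,S)<1/4$, where $S$ is the current set. A deletion lowers the internal weight by at most $1/2$, so the set never becomes empty. The size bound follows from $1/4\le|S|p_{\max}$.
\end{proof}

\begin{lemma}\label{le:reg}
The options of the local cells can be chosen so that the following holds, whatever the registers contain. A member of a community reads a given bit of its register, written in the previous round, correctly with high probability. The same holds for every agent and the global register.
\end{lemma}
\begin{proof}
Choose the options independently and uniformly within their ranges. Call cell $i$ \emph{clean} for $v\in S$ if the other communities using the same option for that cell have total $\Psi^\ell(v,\cdot)$-mass at most $1/16$. This mass has mean at most $1/160$. So the cell is clean with probability at least $9/10$, independently over $i$. By Chernoff and union bounds, we can fix a choice in which, for every $v$, most cells of every stored bit are clean.

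Let $j$ be the option of a clean cell. If the cell holds $1$, the mean of $x_{v,\mathrm{local}}(j)$ is at least $1/(12b)$. If it holds $0$, the mean is at most $1/(48b)$. The agents choose tasks and cells independently, and each has weight at most $p_{\max}\le c_0/(b\Lambda)$. By Chernoff's bound, the value is with high probability at least $1/(16b)$ in the first case and at most $1/(32b)$ in the second.

With high probability an agent has at least $k/3$ reports of each type. Hoeffding's inequality then bounds its estimation error by $C\sqrt{\Lambda/k}/\varepsilon$. Shared perturbation adds at most $C\sqrt{\Lambda p_{\max}}/\varepsilon$, and $p_{\max}\le1/k$. For small $c_1$ the total error is at most $1/(200b)$. So all clean cells are read correctly. For the global register every cell is clean, and the same argument applies.
\end{proof}

\begin{lemma}\label{le:vote}
A vote takes $O(\Lambda)$ rounds. With probability at least $1-e^{-15\Lambda}$, it tells every agent whether some community fired.
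\end{lemma}
\begin{proof}
Let $\mu$ be the popularity of \emph{yes} minus that of \emph{no}. By Lemma~\ref{le:comm}, $\beta\ge\Lambda/(4c_0\varepsilon\sqrt N)$. After the first round, $\E\mu=-\beta/6$ if no community fires, and $\E\mu\ge\beta/6$ otherwise. In each round, $\mu$ is with high probability within $C\sqrt{\Lambda/N}$ of its conditional mean. So $\mu$ starts with the correct sign and $|\mu|\ge\beta/12$.

In a later round, each sign formed by a voter has mean $\frac12\tanh(\varepsilon/4)\mu$ under fresh perturbation. Under shared perturbation, condition on the $N$ reports. With high probability this changes the mean by at most $C\sqrt{\Lambda/N}$. In both cases, if $|\mu|\ge c\beta$ and $c_0$ is small, the mean has the sign of $\mu$ and modulus at least $c\varepsilon|\mu|$.

For odd $k'$, the mean of the majority of $k'$ independent signs of mean $t$ has derivative
\[
k'\binom{k'-1}{(k'-1)/2}2^{1-k'}(1-t^2)^{(k'-1)/2}.
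\]
This is nonnegative, and it is at least $c\sqrt{k'}$ for $|t|\le1/\sqrt{k'}$. So the conditional mean of the next margin has the sign of $\mu$ and modulus at least $c_3\min\{1,\varepsilon\sqrt k|\mu|\}$, for an absolute constant $c_3$.

By (\ref{eq:cond}), the next margin itself has, with high probability, the same sign and modulus at least $\min\{c_3/2,2|\mu|\}$. After $O(\Lambda)$ rounds $|\mu|\ge c_3/2$. Estimates of accuracy $1/(200b)$ then reveal its sign.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:mem}(b) and~\ref{thm:learn}(b)]
A register stores $\lfloor b/(C_1\Lambda)\rfloor\ge c\min\{M,\varepsilon\sqrt k\}/\Lambda^{3/2}$ bits. Let every community rewrite its register unchanged. Lemmas~\ref{le:comm} and~\ref{le:reg} and a union bound give Theorem~\ref{thm:mem}(b).

Since $\delta\ge1/N$, a counter or a key needs $O(\Lambda)$ bits. So a register holds $\sigma\ge1$ counters, their latest signals and one key. Testing takes at most
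\[
\frac{C\Lambda}{\delta^2}\Big(1+\frac{M}{\rho_-\sigma}\Big)\le\frac{C\Lambda^4}{\delta^2}\Big(1+\frac{M}{\rho_-s}\Big)
\]
rounds, and comparing takes $O(\Lambda^2)$ rounds.

By Hoeffding's inequality, each empirical mean is within $\delta/4$ of its $\eta_j$ with high probability. A union bound over options, rounds, agents, stored bits and votes gives total failure probability at most $1/(2N)\le\delta/2$. If nothing fails, all agents adopt an option with the largest count, and its mean is within $\delta/2$ of the best. The regret in that round is at most $\delta$. Together with part (a), this gives (\ref{eq:T}).
\end{proof}

\subsection{Communication and Privacy Preservation}
The algorithm delivers $k$ reports of $M$ bits to each agent per round. Two adoption vectors differ in at most two bits, and each bit changes the probability of a report by a factor of at most $e^{\varepsilon/2}$. So the mechanism is $\varepsilon$-LDP. Under shared perturbation, everything an agent releases in a round is $\varepsilon$-LDP, which is the guarantee of \cite{Tao}. Under fresh perturbation the guarantee is per report.

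\section{Examples}\label{sec:ex}
\subsection{Well-Connected Networks}
Suppose that all eigenvalues of $\Psi$ but one have modulus at most $1-\lambda$, and that $\ell>7\Lambda/\lambda$. Then $\rho_+=1$. Under fresh perturbation and for $\delta\le c/\Lambda$, every dynamics needs $\widetilde\Omega(M/(s\delta^2))$ rounds. When $M$ exceeds a suitable power of $\Lambda$, the centralized learning time $\widetilde O(1/\delta^2)$ therefore requires $k=\widetilde\Omega(M^2/\varepsilon^2)$.

\subsection{Short Walks on a Torus}
Fix $\varepsilon$, and let $M$ be large. Take a two-dimensional torus with odd side, where $k=\Theta(\Lambda^6)$ with a large enough constant and $(Mk)^{20}\le N\le9(Mk)^{20}$. Then $\Lambda=\Theta(\log M)$. Let $1/N\le\delta\le c/\Lambda$.

The eigenvalues are $\frac12(\cos(2\pi i/\sqrt N)+\cos(2\pi j/\sqrt N))$, so $\nu(x)\ge cxN$ for $x\le1$. Also $p_{\max}\le C/\ell$ for $\ell\le N$. For $\ell=\Theta(N^{2/3})$, condition (\ref{eq:cond}) holds and $\rho_-\ge cN^{1/3}/\Lambda\ge M$. Under either kind of perturbation, Theorem~\ref{thm:learn} gives
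\[
T(\delta)=O\Big(\frac{\log^4M}{\delta^2}\Big)\ \text{ for }\ell=\Theta(N^{2/3}),\qquad
T(\delta)=\Omega\Big(\frac{M}{\delta^2\log^{10}M}\Big)\ \text{ for }\ell=\infty .
\]
The network, the privacy budget and the number of reports are the same in both cases.

\subsection{The Role of Privacy}
Without perturbation, take $k=1$ and $\ell=\infty$, and let each agent copy its sample. Encode $M-1$ bits by giving each of $M-1$ options popularity $0$ or $1/M$, with $M$ dividing $N$. Each of these popularities is a martingale with variance at most $R/(MN)$ after $R$ rounds. By Chebyshev's inequality, all bits survive with probability at least $1-RM^2/N$. So the memory bound is caused by privacy, and it does not follow from memorylessness or mixing alone.

\section{Conclusion and Future Work}\label{sec:con}
Under (\ref{eq:cond}) and (\ref{eq:modes}), one quantity governs both the memory and the learning time of a locally private memoryless population. It is the threshold rank of the dissemination walk multiplied by $\varepsilon\sqrt k$.

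Three questions remain. First, under shared perturbation our lower bounds cover only mixed walks and polynomially large populations. Second, the algorithm uses adoptions as code symbols until it ends. It matches the lower bound on learning time, but we have not matched the bound on $\mathsf{Regret}_N(R)$. Third, its agents know the round number and their communities. It would be interesting to obtain the benefit of short walks from a single time-independent rule.

\end{document}
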